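# How much can incomplete cases help $k$-means clustering? A sharp efficiency bound at Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** When entries are missing completely at random, $k$-means on the complete cases is consistent but can discard most of the data. The $k$-POD clustering uses all the data but, as Terada and Guan showed, is inconsistent in general. We ask how far any estimator of the $k$-means centers can improve on complete-case analysis. The criterion is the nonparametric local asymptotic minimax risk at an isotropic Gaussian location mixture, with a fixed low-dimensional signal and unique, nondegenerate centers. We first prove a lower bound for arbitrary orientations of the signal. We then find the leading term of the risk, including its constant, when the signal is spread evenly over the $p$ variables and entries are observed independently with a fixed probability $q<1$. Here the sample size $n$ tends to infinity before $p$ does. The optimal squared error has order $q^{-p}\sqrt{p/\log p}\,/\,n$, so the best possible gain over complete-case analysis has order $\sqrt{p\log p}$. The leading term is attained by a data-driven estimator that ignores every row with two or more missing entries. Exact knowledge of all $(p-1)$-dimensional marginals would not reduce it.

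*Keywords:* $k$-means clustering, incomplete data, complete-case analysis, semiparametric efficiency.

## 1 Introduction

There are two simple ways to run $k$-means on a data matrix with missing entries. Complete-case analysis deletes every incomplete row. The $k$-POD clustering of Chi et al. (2016) keeps all rows and sums the squared errors over the observed entries. Terada and Guan (2024) compared the two for data missing completely at random (MCAR). They showed that $k$-POD converges to the minimizers of a mixture of lower-dimensional $k$-means losses, which generally differ from the $k$-means centers. Complete-case analysis has the right limit, but it breaks down in their fifty-dimensional Gaussian mixture experiment for lack of complete rows.

The natural improvement would be a method that has the right limit and also makes substantial use of the incomplete rows. Later work does not decide whether one exists. Guan (2026) gives conditions for asymptotic normality of $k$-POD about its own limit, and shows that this limit is correct for bounded clusters that are well separated in every coordinate. Even (2026) studies thresholds for recovering the labels of a Gaussian mixture from incomplete data, which is a different target.

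The general efficiency theory for incomplete data goes back to Robins et al. (1994), and the case of known marginals to Bickel et al. (1991). The work closest to ours is Berrett (2024). It expresses the efficiency bound for a linear functional as the value of a quadratic optimization problem over a function space, and solves this problem explicitly in cases that include independent variables and monotone patterns. In clustering, the variables are dependent, all $2^p$ patterns may occur, and the influence function is discontinuous. To our knowledge, the size of the bound in this situation has not been determined.

In this paper we determine it for isotropic Gaussian mixtures with an evenly spread signal, and find that the incomplete rows help very little. As an illustration, take $k=2$ and
$$X\sim\tfrac12N(\theta u,I_p)+\tfrac12N(-\theta u,I_p),\qquad \theta>0,\quad u=p^{-1/2}(1,\dots,1)^T,$$
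and observe each entry independently with probability $q\in(0,1)$. Let $V$ be the smallest achievable limit of $n$ times the squared error of the centers, in the local minimax sense of Section 2. Let $V_{\rm CC}$ be the corresponding value for complete-case analysis. As $p\to\infty$,
$$V\sim c_\theta\,q^{-p}\sqrt{\frac p{\log p}},\qquad V_{\rm CC}\sim c_\theta'\,q^{-p}\,p,$$
with explicit positive constants. The exponential factor is therefore unavoidable at any fixed missing rate, however low. If $u$ is a coordinate vector instead, $V_{\rm CC}$ is unchanged but $V$ has order $p$.

The factor $\sqrt{p\log p}$ has an informal explanation. A row with one missing entry reveals $u^TX$ up to a Gaussian error of variance about $1/p$, which damps the energy at frequency $\omega$ by $e^{-\omega^2/p}$. The $p$ patterns of this kind together recover the frequencies with $pe^{-\omega^2/p}\gg1$. The influence function of $k$-means jumps at the cluster boundary, and a jump has energy of order $1/\Omega$ above frequency $\Omega$. The part above $\Omega=\sqrt{p\log p}$ has to be estimated from the complete cases.

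## 2 The efficiency bound for $k$-means with missing data

Fix $k\ge2$, $s\ge1$ and a bounded random vector $Z\in\mathbb R^s$. For $p\ge s+2$, let $A$ be a $p\times s$ matrix with $A^TA=I_s$ and rows $a_1^T,\dots,a_p^T$. Let $P$ be the law of
$$X=AZ+\xi,\qquad \xi\sim N(0,I_p)\text{ independent of }Z.$$
The mixtures in Table 1 of Terada and Guan (2024) are of this type, with $A$ consisting of two coordinate vectors. Put
$$Y=A^TX,\qquad W=(I_p-AA^T)X=(I_p-AA^T)\xi.$$
These vectors are independent, and the density $f$ of $Y$ does not depend on $p$ or $A$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_j$ for standard basis vectors, and $X_{-j}$ for $X$ without its $j$th entry.

The rows $X_1,\dots,X_n$ are i.i.d. The response indicators $R_1,\dots,R_n$ are i.i.d. copies of $R\in\{0,1\}^p$ and are independent of the rows. We see the indicators and the entries $X_{ij}$ with $R_{ij}=1$. With $1_p=(1,\dots,1)^T$, write
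$$\rho_0=\Pr(R=1_p),\qquad \rho_j=\Pr(R=1_p-e_j),$$
and let $q(J)$ be the probability that all variables in $J\subset\{1,\dots,p\}$ are observed. We always assume $\rho_0>0$.

For a $k\times p$ matrix $M$ with rows $\mu_l^T$, let $L(M)=E\min_l\|X-\mu_l\|^2$. We impose the usual conditions for the central limit theorem of Pollard (1982a).

**Assumption A.** For every $p\ge s+2$, the loss $L$ has a unique minimizer $M^*$ up to relabelling, and its Hessian at $M^*$ is positive definite.

By rotation invariance, this is a condition on $k$ and the law of $Z$ only. Section 3 verifies it for two families.

The finite set of optimal centers is invariant under all rotations that fix the range of $A$ pointwise. Hence $\mu_l^*=Am_l$, where $m_1,\dots,m_k$ are the optimal centers for $Y$. Let $\mathcal C_l\subset\mathbb R^s$ be their Voronoi cells. A *face* is an $(s-1)$-dimensional set $F=\mathcal C_l\cap\mathcal C_{l'}$ with $l<l'$. For each face, put
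$$\nu_F=\frac{m_l-m_{l'}}{\|m_l-m_{l'}\|},\qquad u_F=A\nu_F,\qquad d_F=e_l-e_{l'}\in\mathbb R^k,\qquad \sigma_F=\int_Ff\,dS.$$
When $s=1$, the integral is the value of $f$ at the point $F$. Finally, let
$$H=\operatorname{diag}\{\Pr(Y\in\mathcal C_l)\}-\sum_F\frac{\sigma_F\,d_Fd_F^T}{\|m_l-m_{l'}\|}.$$

Define $S_M(x)=e_l(x-\mu_l)^T$, where $\mu_l$ is the center nearest to $x$. The density $f_X$ of $X$ is continuous with Gaussian tails. So, at every $M$ with distinct rows, $L$ has gradient $-2ES_M(X)$ and a continuous Hessian $2\Gamma_M$ (Pollard, 1982a). If $D_l$ are the Voronoi cells of $M$, the quadratic form of $\Gamma_M$ at a matrix with rows $\beta_l^T$ is
$$\sum_lP(D_l)\|\beta_l\|^2-\sum_{l<l'}\int_{D_l\cap D_{l'}}\frac{\{\beta_l^T(x-\mu_l)-\beta_{l'}^T(x-\mu_{l'})\}^2}{\|\mu_l-\mu_{l'}\|}f_X(x)\,dS.\tag{1}$$
Write $\Gamma=\Gamma_{M^*}$. The influence function of $k$-means is $\psi=\Gamma^{-1}S_{M^*}$. Our first result describes its structure.

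**Proposition 2.1.** *Under Assumption A, $H$ is positive definite and*
$$\psi(X)=\psi_0(Y)A^T+b(Y)W^T,\qquad b(y)=H^{-1}e_l\ \text{ for }y\in\mathcal C_l,$$
*where $\psi_0:\mathbb R^s\to\mathbb R^{k\times s}$ has linear growth and does not depend on $p$ or $A$.*

*Proof.* In (1), write $\beta_l=A\beta_l'+\beta_l''$ with $A^T\beta_l''=0$. At $M^*$, the expression in braces is a function of $y$ and the $\beta_l'$, plus $w^T(\beta_l''-\beta_{l'}'')$. Integrating over $w$ removes the cross term, so $\Gamma$ has two diagonal blocks. The block acting on the $\beta_l'$ does not depend on $p$ or $A$. The block acting on the $\beta_l''$ is left multiplication by $H$. The claim follows because $S_{M^*}(X)=e_l(Y-m_l)^TA^T+e_lW^T$ when $Y\in\mathcal C_l$. ∎

We now define the criterion. Let $M(Q)$ be any optimal center matrix for a law $Q$, and let $d$ be the Frobenius distance minimized over relabellings. Near $M^*$, $d^2$ agrees with the error measure of Terada and Guan (2024). For an estimator sequence $\widehat M$, set
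$$\mathcal R(\widehat M)=\lim_{c\to\infty}\limsup_{n\to\infty}\ \sup_{Q:\,\|dQ/dP-1\|_\infty\le c/\sqrt n}E_Q\min\big\{n\,d(\widehat M,M(Q))^2,\ c\big\},$$
and let $V=\inf_{\widehat M}\mathcal R(\widehat M)$. The estimators in this infimum may depend on $P$ and on the law of $R$. Any estimator that is inconsistent at $P$ has $\mathcal R=\infty$.

By Proposition 2.1 and Lemma A.1 below, the complete-case estimator $\widehat M_{\rm CC}$ has risk
$$V_{\rm CC}=\frac{v_0+(p-s)v_1}{\rho_0},\qquad v_0=E\|\psi_0(Y)\|^2,\quad v_1=E\|b(Y)\|^2.\tag{2}$$
The next theorem shows that every estimator pays for the joint observation of the variables that enter a cluster boundary.

**Theorem 2.2.** *Under Assumption A, there is $c>0$, depending only on $k$ and the law of $Z$, with the following property. Take any $p\ge s+2$, any $A$, any MCAR mechanism with $\rho_0>0$, any face $F$, and any nonempty set $J$ with $\gamma=\min_{j\in J}|u_{F,j}|>0$. Then*
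$$V\ \ge\ \frac{c\,p}{q(J)}\cdot\frac{\gamma}{\sqrt{\log(2/\gamma)}}.$$

For an evenly spread signal this order is sharp, and the constant can be identified. Put $\kappa_F=\sigma_F\|H^{-1}d_F\|^2>0$.

**Theorem 2.3.** *Suppose Assumption A holds. Let $p\to\infty$ along matrices $A$ and MCAR mechanisms such that, for a constant $C_0$, all $j$ and all faces $F$,*
$$\|a_j\|\le\frac{C_0}{\sqrt p},\qquad |u_{F,j}|\ge\frac1{C_0\sqrt p},\qquad \rho_j\ge\frac{\rho_0}{C_0}>0.\tag{3}$$
*Define $\Omega_F>0$ by $\sum_{j=1}^p\exp(-\Omega_F^2u_{F,j}^2)=1$. Then $\Omega_F\asymp\sqrt{p\log p}$ and*
$$V\sim\frac{p}{\pi\rho_0}\sum_F\frac{\kappa_F}{\Omega_F},\qquad\text{so that}\qquad\frac{V_{\rm CC}}{V}\asymp\sqrt{p\log p}.\tag{4}$$
*Moreover:*

*(a) There is an estimator $\widehat M_1$ with $\mathcal R(\widehat M_1)\sim V$ that uses only the entries of rows with at most one missing value. It needs no knowledge of $P$ or of the mechanism, and it is consistent under every law for which $\widehat M_{\rm CC}$ is.*

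*(b) The asymptotic formula for $V$ is unchanged if the supremum in $\mathcal R$ is restricted to laws $Q$ with the same $(p-1)$-dimensional marginals as $P$.*

The last condition in (3) holds when entries are observed independently with a fixed probability $q\in(0,1)$, since then $\rho_j/\rho_0=(1-q)/q$. In that case the rows used in (a) are an exponentially small fraction of the sample. By (b), even an unlimited supply of additional incomplete rows would leave the leading term unchanged.

## 3 Examples

We first give two families to which the theorems apply. Let $\varphi$ be the standard normal density.

**Proposition 3.1.** *Assumption A holds in each of the following cases.*

*(a) $k=2$, $s=1$, and $Z=\pm\theta$ with equal probabilities, for any $\theta>0$. The centers are $\pm mA$, where $m=E|Y|$.*

*(b) $Z=\theta Z_0$, where $Z_0$ takes exactly $k$ values and $\theta$ exceeds a threshold depending only on the law of $Z_0$.*

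*Proof.* (a) Optimal centers are the means of two half-spaces $\{v^TX>t\}$ and $\{v^TX\le t\}$, where the unit vector $v$ is parallel to their difference. We may take $t\ge0$. Since $EX=0$, both centers are multiples of $v$. Put $U=|v^TX|$ and $\Pr(U>t)=e^{-z}$. Then
$$E\|X\|^2-L(M)=\frac{\{E(U1_{U>t})\}^2}{e^{-z}(2-e^{-z})}.\tag{5}$$

The density of $U$ is proportional to $e^{-x^2/2}\cosh(ax)$ on $[0,\infty)$, where $a=\theta|v^TA|$. Its negative logarithmic derivative $x-a\tanh(ax)$ is convex, vanishes at zero and tends to infinity. So the density is nondecreasing up to some point and strictly log-concave afterwards. On both intervals the hazard rate is strictly increasing.

It follows that $U=g(\mathcal E)$, where $\mathcal E$ is standard exponential and $g$ is increasing and concave with $g(0)=0$. Thus $g(x)/x$ is nonincreasing. Chebyshev's association inequality for the probability measure $xe^{-x}dx$ gives
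$$E(U1_{U>t})\le(1+z)e^{-z}EU.$$
Since $(1+z)^2<2e^z-1$ for $z>0$, the quantity (5) is at most $(EU)^2$, with equality only if $t=0$. Also $EU\le m$, with equality only if $v=\pm A$. The pair $\pm mA$ attains $m^2$, which proves uniqueness.

By (1), the two blocks of $\Gamma$ are positive definite if $2\varphi(\theta)m<1$ and $m>2\varphi(\theta)$. The first inequality holds because the hazard rate of $|Y|$ increases strictly from $2\varphi(\theta)$. The second follows from $m>2\varphi(0)$.

(b) First fix $p$. The optimal loss is at most $p$, so every component mean has an optimal center within a distance $C$ that does not depend on $\theta$. For large $\theta$, every minimizer can therefore be labelled to lie in the product of the $k$ balls of radius $C$ around the component means. Uniformly on this convex set, as $\theta\to\infty$, the probabilities in (1) tend to the mixture weights. The surface terms tend to zero, because the cell boundaries are at distance at least of order $\theta$ from all component means. So the Hessian is positive definite on this set, and the minimizer is unique.

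Choose $\theta$ large enough for all $p\le s+k$. For larger $p$, an orthogonal map fixing the range of $A$ pointwise moves any $k$ centers into a fixed $(s+k)$-dimensional subspace containing that range. There the loss differs by a constant from the $(s+k)$-dimensional loss, whose unique minimizer lies in the range of $A$. This proves uniqueness for all $p$. Positivity of the two blocks of $\Gamma$ does not depend on $p$. ∎

Now let entries be observed independently with a fixed probability $q\in(0,1)$. By (2), $V_{\rm CC}\asymp pq^{-p}$ for every $A$. In contrast, $V$ depends strongly on the orientation.

**(1) Evenly spread signal.** Matrices satisfying (3) exist for every $Z$. Choose an orthonormal basis $o_1,\dots,o_s$ with no member orthogonal to any $\nu_F$. Split the variables into $s$ blocks of nearly equal sizes $p_i$, and put $a_j=o_i/\sqrt{p_i}$ in block $i$.

In case (a) of Proposition 3.1, take $A=p^{-1/2}1_p$ and put $\lambda=1-2\varphi(\theta)/m$. The matrix $H$ has eigenvalue $1/2$ on $(1,1)^T$ and $\lambda/2$ on $(1,-1)^T$. Hence $\kappa_F=8\varphi(\theta)/\lambda^2$, $v_1=2+2/\lambda^2$ and $\Omega_F=\sqrt{p\log p}$. Theorem 2.3 gives
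$$V\sim\frac{8\varphi(\theta)}{\pi\lambda^2}\,q^{-p}\sqrt{\frac p{\log p}},\qquad\frac{V_{\rm CC}}V\sim\frac{\pi(1+\lambda^2)}{4\varphi(\theta)}\sqrt{p\log p}.$$

**(2) Random orientation.** If $A$ is uniformly distributed, then $u_F$ is uniform on the sphere. A union bound gives $\min_j|u_{F,j}|\ge p^{-2}$ with probability $1-O(p^{-1/2})$. On this event, Theorem 2.2 gives $V\ge cq^{-p}/(p\sqrt{\log p})$. So the exponential cost occurs for most orientations.

**(3) Signal in $s$ coordinates.** Suppose the columns of $A$ are $e_1,\dots,e_s$. Column $j$ of $\psi(X)$ then depends only on the variables in $J_j=\{1,\dots,s\}\cup\{j\}$. Let column $j$ of $T$ be this column divided by $q(J_j)$ when those variables are observed, and zero otherwise. Applying Lemma A.1 to
$$\widehat M_{\rm CC}+\frac1n\sum_{i=1}^n\big\{T_i-\rho_0^{-1}1_{R_i=1_p}\psi(X_i)\big\}$$
gives $V\le q^{-s-1}\{v_0+(p-s)v_1\}$. Together with Theorem 2.2, this shows $V\asymp p$.

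## 4 Conclusions

At the Gaussian mixtures of Theorem 2.3, no correction of $k$-POD, and no other method, improves the local asymptotic risk of complete-case analysis by more than a factor of order $\sqrt{p\log p}$. Rows with a single missing entry already deliver this gain. A rotation, which has no effect on complete-data $k$-means, can change the optimal risk from linear to exponential in $p$.

These statements concern the nonparametric $k$-means target, with $n\to\infty$ taken first. They do not restrict methods that are only required to work under an exact parametric model. Nor do they exclude that a biased method such as $k$-POD is preferable at a given sample size.

## Appendix A. Proofs of Theorems 2.2 and 2.3

Assumption A is in force throughout. For random matrices, write $\langle g,h\rangle=E\operatorname{tr}(g^Th)$ and $\|g\|_2^2=\langle g,g\rangle$. The Fourier transform is $\hat g(\omega)=\int g(y)e^{-i\omega^Ty}dy$. We use four lemmas, which are proved in Appendix B. The first collects standard expansions, with all centers labelled to match $M^*$.

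**Lemma A.1.**

*(a) Uniformly over $\|dQ/dP-1\|_\infty\le\delta$, we have $M(Q)=M^*+E_Q\psi+o(\delta)$ as $\delta\to0$.*

*(b) Suppose that $\widehat M=M^*+n^{-1}\sum_iT(X_i,R_i)+o_P(n^{-1/2})$, where $E(T\mid X)=\psi(X)$ and $\|T\|_2<\infty$. Then $\mathcal R(\widehat M)=\|T\|_2^2$. This applies to $\widehat M_{\rm CC}$ with $T=\rho_0^{-1}1_{R=1_p}\psi(X)$.*

The variables are independent given $Z$, so we can use the projections of Hoeffding (1948) conditionally. Let
$$E_jg=E(g\mid Z,\xi_{-j}),\qquad \Pi_J=\prod_{j\in J}(I-E_j).$$
The $E_j$ are commuting orthogonal projections. Therefore
$$\|h-\Pi_Jh\|_2^2\le\sum_{j\in J}\|E_jh\|_2^2.\tag{6}$$

**Lemma A.2.** *For nonempty $J$, we have $V\ge\|\Pi_J\psi\|_2^2/q(J)$. This remains true if $Q$ must give $X_{-j}$ the same law as $P$ does for every $j\in J$.*

For $k\times p$ matrix-valued functions $\alpha_j=\alpha_j(X_{-j})$ in $L^2$, put
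$$\mathcal V(\alpha)=\frac1{\rho_0}\Big\|\psi-\sum_j\alpha_j\Big\|_2^2+\sum_j\frac{\|\alpha_j\|_2^2}{\rho_j}.$$
This is the objective of Berrett (2024), restricted to patterns with one missing entry.

**Lemma A.3.** *If all $\rho_j>0$, there is an estimator $\widehat M_1$ with $\mathcal R(\widehat M_1)=\min_\alpha\mathcal V(\alpha)$. It uses only the entries of rows with at most one missing value, needs no knowledge of $P$ or of the mechanism, and is consistent whenever $\widehat M_{\rm CC}$ is.*

**Lemma A.4.**

*(a) Let $U$ and $U'$ be signed measures of total mass zero, each of the form $c\delta_0+K(x)dx$ with $K$ a real even Schwartz function on $\mathbb R^s$. Put $b_U(y)=\int b(y-x/\Omega)\,U(dx)$. As $\Omega\to\infty$,*
$$\Omega\,E\{b_U(Y)^Tb_{U'}(Y)\}\to\mathcal I(\hat U\hat U'),\qquad\text{where }\ \mathcal I(g)=\sum_F\frac{\kappa_F}{2\pi}\int_{\mathbb R}\frac{g(t\nu_F)}{t^2}\,dt.$$

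*(b) Let $b_r(y)=b(y)1_{\|y\|\le r}$. For $r\ge1$ and $t>0$,*
$$\int\|\hat b_r\|^2\le Cr^s,\qquad\int_{\|\omega\|>t}\|\hat b_r\|^2\le\frac{Cr^s}t.$$

We also need two Gaussian identities. The vector $Y_{[j]}=Y-a_j\xi_j$ is a function of $(Z,\xi_{-j})$. For a Schwartz function $\beta$, with $t_j=a_j^T\omega$, Fourier inversion gives
$$\begin{aligned}E_j\beta(Y)&=(2\pi)^{-s}\int\hat\beta(\omega)\,e^{-t_j^2/2}\,e^{i\omega^TY_{[j]}}\,d\omega,\\ E_j\{\xi_j\beta(Y)\}&=(2\pi)^{-s}\int\hat\beta(\omega)\,it_je^{-t_j^2/2}\,e^{i\omega^TY_{[j]}}\,d\omega.\end{aligned}\tag{7}$$

### Proof of Theorem 2.2

We test $\psi$ against a function that oscillates rapidly across the face $F$. All constants depend only on $k$ and the law of $Z$, since there are finitely many faces.

Fix $y_0\in F$ and write $y=y_0+t\nu_F+y'$ with $y'\perp\nu_F$. Let $\Delta(y')$ be the jump of $b$ at $t=0$, which is defined for almost every $y'$. It equals $H^{-1}d_F\ne0$ on $F$. Schwartz functions with compactly supported Fourier transform are dense in $L^2$. Hence there are a coordinate $l$ and a real Schwartz function $\chi_1$ on $\nu_F^\perp$, with $\hat\chi_1$ supported in a ball of radius $r_0$ about zero, such that
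$$\int\chi_1(y')\Delta_l(y')f(y_0+y')\,dy'\ne0.$$
For $s=1$, take $\chi_1=1$ and $r_0=0$.

Let $\chi_0$ be the derivative of a nonzero even Schwartz function whose Fourier transform is nonnegative and supported in $\{1\le|\omega|\le2\}$. Then $\chi_0$ is odd and $\int_0^\infty\chi_0\ne0$. Put $\beta(y)=\chi_0(\Omega t)\chi_1(y')$. By dominated convergence, $\Omega E\{b_l(Y)\beta(Y)\}$ tends to the product of these two nonzero integrals. So, for large $\Omega$,
$$|E\{b_l(Y)\beta(Y)\}|\ge c/\Omega,\qquad E\beta(Y)^2\le C/\Omega,\qquad\int|\hat\beta|\le C.\tag{8}$$

Take $\Omega=C_1\gamma^{-1}\sqrt{\log(2/\gamma)}$ with $C_1$ large. On the support of $\hat\beta$, every $j\in J$ satisfies $|t_j|\ge\Omega\gamma-r_0\ge\Omega\gamma/2$.

Let $v$ be a unit vector with $A^Tv=0$, and put
$$g=e_l^T\psi(X)v=b_l(Y)\,v^T\xi,\qquad h=\beta(Y)\,v^T\xi.$$
Then $E_jh=(v^T\xi-v_j\xi_j)E_j\beta(Y)+v_jE_j\{\xi_j\beta(Y)\}$. We have $(1+|t|)e^{-t^2/2}\le Ce^{-t^2/4}$ and $|J|\le\gamma^{-2}$. Thus (6)–(8) give
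$$\|h-\Pi_Jh\|_2\le C\gamma^{-1}(\gamma/2)^{C_1^2/16}.$$
The right side multiplied by $\Omega$ tends to zero as $C_1\to\infty$, uniformly in $\gamma\in(0,1]$.

Since $v^T\xi$ is standard normal and independent of $Y$, (8) gives $|\langle g,h\rangle|\ge c/\Omega$ and $\|h\|_2^2\le C/\Omega$. Also $\|g\|_2\le C$. For a sufficiently large fixed $C_1$, it follows that
$$|\langle\Pi_Jg,h\rangle|=|\langle g,\Pi_Jh\rangle|\ge\frac c{2\Omega}.$$
By the Cauchy–Schwarz inequality, $\|\Pi_Jg\|_2^2\ge c'/\Omega$. Summing over $p-s$ orthonormal choices of $v$ gives $\|\Pi_J\psi\|_2^2\ge c'(p-s)/\Omega$. Since $p-s\ge2p/(s+2)$, Lemma A.2 completes the proof. ∎

### Proof of Theorem 2.3

Write $\Pi=\Pi_{\{1,\dots,p\}}$ and $\Omega=\sqrt{p\log p}$. By Lemmas A.2 and A.3, for every $\alpha$,
$$\rho_0^{-1}\|\Pi\psi\|_2^2\ \le\ V\ \le\ \mathcal R(\widehat M_1)\ \le\ \mathcal V(\alpha).\tag{9}$$
The restricted risk in part (b) lies between the same two ends. We show that the two ends agree to first order for a suitable $\alpha$. It suffices to do so along a further subsequence of an arbitrary subsequence.

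*Step 1: separating the frequencies.* Put
$$\Lambda(\omega)=\sum_je^{-(a_j^T\omega)^2},\qquad G_p(\omega)=\frac{\log\Lambda(\Omega\omega)}{\log p}.$$
Then $G_p(0)=1$ and $\|\nabla G_p(\omega)\|\le2C_0^2\|\omega\|$. By the Arzelà–Ascoli theorem, we may assume that $G_p$ converges locally uniformly to an even continuous function $G$.

By (3), the derivative of $G_p(t\nu_F)$ with respect to $t^2$ lies in $[-C_0^2,-C_0^{-2}]$. So $G(t\nu_F)$ is strictly decreasing in $t>0$, it has a unique zero $\tau_F\in[C_0^{-1},C_0]$, and $\Omega_F/\Omega\to\tau_F$.

Fix a small $\eta>0$. Choose smooth, even, compactly supported functions $\hat K_1,\hat K_2$ with values in $[0,1]$ such that:

- $\hat K_1$ is supported in $\{G>0\}$ and equals one on each segment $\{t\nu_F:|t|\le\tau_F-\eta\}$;
- $\hat K_2$ is supported in $\{G<0\}$ and equals one on each set $\{t\nu_F:\tau_F+\eta\le|t|\le1/\eta\}$.

Constants below may depend on these choices and on $C_0$. Let $r=\log p$, and define $\mathbb R^k$-valued Schwartz functions $\beta_1,\beta_2$ by
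$$\hat\beta_i(\omega)=\hat b_r(\omega)\hat K_i(\omega/\Omega).$$
They are bounded uniformly in $p$. For some $\delta>0$ and all large $p$,
$$\Lambda\ge p^\delta\ \text{ on the support of }\hat\beta_1,\qquad\Lambda\le p^{-\delta}\ \text{ on the support of }\hat\beta_2.\tag{10}$$

The probability $\Pr(\|Y\|>r/2)$ decays faster than any power of $p$. So does the effect on $\beta_i(y)$ of replacing $b_r$ by $b$, uniformly in $\|y\|\le r/2$. We apply Lemma A.4(a) to the measures $\delta_0-K_1dx$ and $K_2dx$. Since $\hat K_1\hat K_2=0$, we obtain
$$\begin{gathered}\Omega E\|(b-\beta_1)(Y)\|^2\to\mathcal I\big((1-\hat K_1)^2\big),\qquad \Omega E\|\beta_2(Y)\|^2\to\mathcal I(\hat K_2^2),\\ \Omega E\{(b-\beta_1)(Y)^T\beta_2(Y)\}\to\mathcal I(\hat K_2).\end{gathered}\tag{11}$$

*Step 2: recovering the low frequencies from rows with one missing entry.* Put
$$w_j=\frac{(I-AA^T)e_j}{\sqrt{1-\|a_j\|^2}},\qquad a_j'=\frac{a_j}{\sqrt{1-\|a_j\|^2}},\qquad\zeta_j=w_j^TW.$$
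The $w_j$ are unit vectors, and their Gram matrix satisfies $\Sigma\preceq2I$ for large $p$. The vector $\zeta\sim N(0,\Sigma)$ is independent of $Y$. The quantities
$$Y^{(j)}=Y-a_j'\zeta_j,\qquad W^{(j)}=W-w_j\zeta_j$$
are linear in $X$ and vanish at $X=e_j$. Hence they are functions of $X_{-j}$.

Let $\Lambda'(\omega)=\sum_j\exp\{-(\omega^Ta_j')^2\}$. On the support of $\hat\beta_1$, the exponents in $\Lambda$ and $\Lambda'$ differ by $O(p^{-1}\log p)$, so $\Lambda'\ge\Lambda/2$ there. Using the heteroscedastic deconvolution weights of Delaigle and Meister (2008), define
$$\hat g_j(\omega)=\hat\beta_1(\omega)\frac{e^{-(\omega^Ta_j')^2/2}}{\Lambda'(\omega)},\qquad\alpha_j=g_j(Y^{(j)})\,(W^{(j)})^T,\qquad\bar g=\sum_jg_j(Y^{(j)}).$$
Fourier inversion gives $E(\bar g\mid Y)=\beta_1(Y)$. For $\|\omega\|\le\sqrt p$ we have $\Lambda\ge e^{-C_0^2}p$. So (10) and Lemma A.4(b) yield
$$\epsilon_p:=\sum_j\int\|g_j\|^2=(2\pi)^{-s}\int\frac{\|\hat\beta_1\|^2}{\Lambda'}\le Cr^s\big(p^{-1}+p^{-1/2-\delta}\big)=o(1/\Omega).$$

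Given $W$, the vector $Y^{(j)}$ is a translate of $Y$, whose density is at most one. Thus $E\{\|g_j(Y^{(j)})\|^2\mid W\}\le\int\|g_j\|^2$. Together with $\Sigma\preceq2I$, this gives
$$\sum_j\|\alpha_j\|_2^2\le p\epsilon_p,\qquad\Big\|\sum_j\alpha_j-\bar gW^T\Big\|_2^2=\Big\|\sum_j\zeta_j\,g_j(Y^{(j)})\,w_j^T\Big\|_2^2\le2\epsilon_p.\tag{12}$$

Next we use the inequality $\operatorname{Var}\sum_jf_j(\zeta_j)\le2\sum_j\operatorname{Var}f_j(\zeta_j)$ for square-integrable $f_j$ (see Guo and Zhang, 2022). To verify it, let $c_i\in\mathbb R^p$ collect the $i$th normalized Hermite coefficients of the $f_j$. The left side is $\sum_{i\ge1}c_i^T\Sigma^{\circ i}c_i$, where $\circ$ denotes the entrywise product. By the Schur product theorem, $2I-\Sigma^{\circ i}=(2I-\Sigma)\circ\Sigma^{\circ(i-1)}\succeq0$, which gives the inequality.

Applying it conditionally on $Y$, we get $E\|\bar g-\beta_1(Y)\|^2\le2\epsilon_p$. Moreover, $\|\bar g\|$ is bounded by a fixed power of $p$, because $\sup\|g_j\|\le Cr^s\Omega^s$. Since $E(\|W\|^21_{\|W\|^2>2p})$ is exponentially small,
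$$\|\{\bar g-\beta_1(Y)\}W^T\|_2^2\le4p\epsilon_p+o(1).$$

Put $D=\psi-\sum_j\alpha_j$. Proposition 2.1, (12) and $p/\Omega\to\infty$ now give
$$\|D-(b-\beta_1)(Y)W^T\|_2^2=O(1+p\epsilon_p)=o(p/\Omega).\tag{13}$$
By (11)–(13) and $\rho_j\ge\rho_0/C_0$,
$$\limsup_p\frac{\Omega\rho_0}p\,\mathcal V(\alpha)\le\mathcal I\big((1-\hat K_1)^2\big)\le\sum_F\frac{\kappa_F}{\pi(\tau_F-\eta)}.\tag{14}$$

*Step 3: the high frequencies require complete rows.* Let $h=\beta_2(Y)W^T$. Since $W$ is an orthogonal projection of $\xi$,
$$\|E_jh\|_2^2\le E\big\{\|\xi_{-j}\|^2\|E_j\beta_2(Y)\|^2\big\}+E\|E_j\{\xi_j\beta_2(Y)\}\|^2.$$
The event $\|\xi_{-j}\|^2>2p$ contributes an exponentially small amount to the first term. The densities of the $Y_{[j]}$ are uniformly bounded, because their Gaussian parts have covariance $I-a_ja_j^T\succeq I/2$. On the support of $\hat\beta_2$ we have $t_j^2\le C\log p$ and $\|\omega\|\ge c\Omega$. Therefore (6), (7), Plancherel's theorem, (10) and Lemma A.4(b) give
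$$\|h-\Pi h\|_2^2\le Cp\int\|\hat\beta_2\|^2\Lambda+o(1)\le\frac{Cp^{1-\delta}r^s}\Omega+o(1)=o(p/\Omega).\tag{15}$$

Each $\alpha_j$ is a function of $(Z,\xi_{-j})$, so $\Pi\alpha_j=0$ and $\Pi\psi=\Pi D$. By (11) and (13), both $\|D\|_2^2$ and $\|h\|_2^2$ are $O(p/\Omega)$. Using (15), and then (13) and (11), we obtain
$$\langle\Pi\psi,h\rangle=\langle D,\Pi h\rangle=\langle D,h\rangle+o(p/\Omega)=\{\mathcal I(\hat K_2)+o(1)\}\,p/\Omega.$$
Also $\|h\|_2^2=\{\mathcal I(\hat K_2^2)+o(1)\}\,p/\Omega$, and $\hat K_2^2\le\hat K_2$. By the Cauchy–Schwarz inequality,
$$\liminf_p\frac\Omega p\|\Pi\psi\|_2^2\ge\mathcal I(\hat K_2)\ge\sum_F\frac{\kappa_F}\pi\Big(\frac1{\tau_F+\eta}-\eta\Big).\tag{16}$$

Insert (14) and (16) into (9) and let $\eta\to0$. Since $\Omega_F/\Omega\to\tau_F$, this proves the formula for $V$ and parts (a) and (b). The comparison with $V_{\rm CC}$ follows from (2). ∎

## Appendix B. Proofs of the lemmas

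*Proof of Lemma A.1.* (a) Write $dQ=(1+h)dP$ and $M=M(Q)$. As $\delta\to0$, $Q$ tends to $P$ in the quadratic Wasserstein distance. Optimal centers converge under such convergence when the limiting optimum is unique (Pollard, 1982b), so $M\to M^*$. Optimal centers are the means of their cells, and $S_M\to S_{M^*}$ in $L^2(P)$. Hence
$$0=E_PS_M+E_P(hS_M)=-\Gamma(M-M^*)+o(\|M-M^*\|)+E_QS_{M^*}+o(\delta).$$
Since $\Gamma$ is invertible and $E_QS_{M^*}=O(\delta)$, the claim follows.

(b) Take any sequence $Q_n$ with $\|dQ_n/dP-1\|_\infty\le c/\sqrt n$. The likelihood ratio of the full sample has second moment at most $e^{c^2}$, so the remainder is still negligible under $Q_n$. By (a) and $E_{Q_n}T=E_{Q_n}\psi$,
$$\sqrt n\{\widehat M-M(Q_n)\}=n^{-1/2}\sum_i(T_i-E_{Q_n}T)+o_{Q_n}(1).$$
By Lindeberg's theorem, this converges in law to a centered Gaussian matrix with the covariance of $T$ under $P$. The truncated loss is bounded and continuous, so letting $c\to\infty$ gives $\mathcal R(\widehat M)=\|T\|_2^2$.

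The expansion of $\widehat M_{\rm CC}$ is the asymptotic linearity of $k$-means under Assumption A (Pollard, 1982a; van der Vaart, 1998, Theorem 5.23). We apply it to the complete rows, which are selected independently of the data. ∎

*Proof of Lemma A.2.* Let $\mathcal H$ be the space of bounded real functions $h(X)$ with $E(h\mid X_{-j})=0$ for all $j\in J$. Take finitely many orthonormal $h_i\in\mathcal H$, and for small $t$ put $dQ_t=(1+\sum_it_ih_i)dP$. For $j\in J$, the law of $X_{-j}$ does not depend on $t$.

Reveal the whole row whenever all variables in $J$ are observed. This can only help an estimator. One observation then has likelihood ratio
$$1+1_{\{J\text{ observed}\}}\sum_it_ih_i(X).$$
This model is differentiable in quadratic mean at zero, with information matrix $q(J)I$. By Lemma A.1(a), $t\mapsto M(Q_t)$ is differentiable at zero, with partial derivatives $E(\psi h_i)$.

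Label any estimator so that it is closest to $M^*$. For large $n$, its truncated loss equals the truncated squared Frobenius loss. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) bounds the limiting risk below by the expected loss of a centered Gaussian with the Cramér–Rao covariance. Removing the truncation gives
$$V\ge q(J)^{-1}\sum_i\|E(\psi h_i)\|^2.$$
Thus $q(J)V$ is at least the sum, over the entries $g$ of $\psi$, of the squared norm of the projection of $g$ onto the $L^2$ closure $\overline{\mathcal H}$.

For such an entry, put $h=E(\Pi_Jg\mid X)$. If $g$ were bounded, $h$ would be bounded, and
$$E(h\mid X_{-j})=E(E_j\Pi_Jg\mid X_{-j})=0\qquad(j\in J),$$
because $X_{-j}$ is a function of $(Z,\xi_{-j})$. Truncating $g$ therefore shows that $h\in\overline{\mathcal H}$. Now $\langle g,h\rangle=\|\Pi_Jg\|_2^2$ and $\|h\|_2\le\|\Pi_Jg\|_2$. So the projection of $g$ has norm at least $\|\Pi_Jg\|_2$, as required. ∎

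*Proof of Lemma A.3.* We augment the complete-case estimator in the manner of Robins et al. (1994), and learn the augmentation from a small pilot sample. Here $p$ is fixed.

The functional $\mathcal V$ is continuous and strongly convex, so it has a unique minimizer $\alpha^*$. Since $E\psi=0$, centering does not increase $\mathcal V$. Hence $E\alpha_j^*=0$.

Fix a sequence of tuples $\alpha^{(1)},\alpha^{(2)},\dots$ that is uniformly dense among the continuous compactly supported tuples. It is then dense in $L^2$ under every law. By inserting zero tuples, arrange that $\alpha^{(i)}$ is bounded by $i$. Set aside three batches of $n_0=\lfloor\sqrt n\rfloor$ rows. Any empty average or undefined inverse below is set to zero.

From the first batch, compute the complete-case estimator $\widetilde M$ and the pattern frequencies $\tilde\rho_0,\dots,\tilde\rho_p$. Their errors are $O_P(n_0^{-1/2})$. Label $M^*$ and $\widehat M_{\rm CC}$ to match $\widetilde M$.

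For each standard basis matrix $B$, let $\widetilde\Gamma B$ be the average of
$$n_0^{1/4}\big(S_{\widetilde M}-S_{\widetilde M+n_0^{-1/4}B}\big)$$
over the complete rows of the second batch. Differentiability of $ES_M$ and Chebyshev's inequality give $\widetilde\Gamma\to\Gamma$ in probability. So $\tilde\psi=\widetilde\Gamma^{-1}S_{\widetilde M}$ tends to $\psi$ in $L^2(P)$ in probability, and its $L^4(P)$ norm is $O_P(1)$.

On the third batch, form the empirical version of $\mathcal V$ with $\tilde\psi$ and the $\tilde\rho_j$, averaging over complete rows. Let $\tilde\alpha$ minimize it among the $\alpha^{(i)}$ with $i\le\log n_0$. By Chebyshev's inequality and a union bound, the errors due to sampling and to the $\tilde\rho_j$ are $o_P(1)$ uniformly over these candidates. Replacing $\psi$ by $\tilde\psi$ changes $\sqrt{\mathcal V}$ by at most $\rho_0^{-1/2}\|\tilde\psi-\psi\|_2$. Hence $\mathcal V(\tilde\alpha)\to\mathcal V(\alpha^*)$ in probability. By strong convexity, $\tilde\alpha\to\alpha^*$ in $L^2(P)$ in probability.

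Among the remaining rows, let $\mathbb P_0$ be the average over complete rows, and $\mathbb P_j$ the average over rows missing exactly entry $j$. Define
$$\widehat M_1=\widehat M_{\rm CC}+\sum_j(\mathbb P_j-\mathbb P_0)\tilde\alpha_j.$$
Conditionally on the pilot sample, Chebyshev's inequality shows that replacing $\tilde\alpha$ by $\alpha^*$ changes $\widehat M_1$ by $o_P(n^{-1/2})$. So Lemma A.1(b) applies with
$$T=\frac{1_{R=1_p}}{\rho_0}\Big(\psi-\sum_j\alpha_j^*\Big)+\sum_j\frac{1_{R=1_p-e_j}}{\rho_j}\,\alpha_j^*,$$
and $\|T\|_2^2=\mathcal V(\alpha^*)$.

Finally, under any law of the rows, $\mathbb P_j\tilde\alpha_j$ and $\mathbb P_0\tilde\alpha_j$ estimate the same conditional mean, by MCAR. Since $\tilde\alpha$ is bounded by $\log n$, the correction is $O_P(n^{-1/2}\log n)$. This proves the consistency claim. ∎

*Proof of Lemma A.4.* (a) The functions $b_U$ and $b_{U'}$ are bounded uniformly in $\Omega$. Put $\epsilon=\Omega^{-2/3}$, and consider the finitely many distinct hyperplanes that contain faces. The probability that $Y$ is within $\epsilon$ of two of them is $O(\epsilon^2)=o(1/\Omega)$, so such points can be ignored.

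On the $\epsilon$-ball around any other point $y$, the function $b$ is either constant or a step across one face $F$. The total variation of $U$ outside the ball of radius $\Omega\epsilon$ decays faster than any power of $\Omega$. In the first case, therefore, $b_U(y)=O(\Omega^{-2})$. In the second case, write $y=y'+t\nu_F$ with $y'\in F$ and $|t|<\epsilon$. Then
$$b_U(y)=H^{-1}d_F\,\vartheta_{U,F}(\Omega t)+O(\Omega^{-2}),\qquad \vartheta_{U,F}(t)=U\{x:\nu_F^Tx<t\}.$$
The function $\vartheta_{U,F}$ is bounded and decays rapidly, and $f$ is continuous with Gaussian tails. Rescaling $t$ and using dominated convergence, we get
$$\Omega\,E\{b_U(Y)^Tb_{U'}(Y)\}\to\sum_F\kappa_F\int\vartheta_{U,F}(t)\,\vartheta_{U',F}(t)\,dt.$$
The Fourier transform of $\vartheta_{U,F}$ at $t$ is $\hat U(t\nu_F)/(it)$. Plancherel's theorem gives the stated limit.

(b) The first bound follows from Plancherel's theorem. For the second, note that $b_r$ is a fixed linear combination of the indicators of $k$ convex subsets of a ball of radius $r$. Hence, for every $x$,
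$$\int\|b_r(y+x)-b_r(y)\|^2dy\le Cr^{s-1}\|x\|.$$
Apply Plancherel's theorem and average over $x\sim N(0,t^{-2}I_s)$ to obtain
$$\int\|\hat b_r(\omega)\|^2\big(1-e^{-\|\omega\|^2/(2t^2)}\big)\,d\omega\le\frac{Cr^{s-1}}t.$$
The factor in parentheses is at least $1-e^{-1/2}$ when $\|\omega\|>t$, which proves the bound. ∎

## References

Berrett, T. B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.

Bickel, P. J., Ritov, Y. and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Annals of Statistics* 19, 1316–1346.

Chi, J. T., Chi, E. C. and Baraniuk, R. G. (2016). $k$-POD: A method for $k$-means clustering of missing data. *The American Statistician* 70, 91–99.

Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli* 14, 562–579.

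Even, B. (2026). Clustering Gaussian mixtures with missing data: Computational and statistical thresholds. arXiv:2612.03565.

Guan, X. (2026). Statistical properties of $k$-means clustering for data missing completely at random. arXiv:2607.01945.

Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Processes and their Applications* 150, 1037–1058.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

Pollard, D. (1982a). A central limit theorem for $k$-means clustering. *Annals of Probability* 10, 919–926.

Pollard, D. (1982b). Quantization and the method of $k$-means. *IEEE Transactions on Information Theory* 28, 199–205.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 846–866.

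Terada, Y. and Guan, X. (2024). Some notes on the $k$-means clustering for missing data. arXiv:2410.00546.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
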